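\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Closed-form sampling patterns with tight stability thresholds\\ for Wigner D-functions on regular grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling patterns on the sphere ($d=2$) and the rotation group ($d=3$) are often designed by fixing a regular grid of elevations and searching numerically for the remaining angles. We determine what such a pattern can recover stably, and we give angles in closed form that reach this limit. We consider a large number $m$ of samples, and Wigner D-functions whose degrees and orders, divided by $m^{1/d}$, lie in a fixed compact set. Every set has an explicit profile, which is a function of the elevation. If the profile of the interior of the set exceeds the density of the elevations somewhere, the condition number of the sensing matrix is at least $\exp(cm^{1/d})$ for all azimuths, polarizations and row weights. If the profile of the set stays strictly below that density, one pattern, independent of the set, has bounded condition number. In particular, on the grid equispaced in $\cos\theta$, $(1+\eps)N$ samples stably determine all $N$ coefficients of a band-limited function. As long as $N/m$ stays bounded, a bounded number of degree bands of total dimension $s$ needs only $(1+\eps)s$ samples, or $(2+\eps)s$ if the bands are unknown. On the sphere, any fixed azimuth step, such as the golden angle, asymptotically needs at least $1.42N$ samples for the full band. The stability constants come from a compactness argument and are not explicit.
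\end{abstract}

\section{Introduction}

Antenna measurements, acoustics and geophysics all require the reconstruction of a function on the sphere $\Sp$ or on the rotation group $\SO$ from samples. Each sample costs measurement time. One therefore wants a deterministic and regular pattern, with hardly more points than unknowns, from which the reconstruction is robust to noise.

Bangun, Behboodi and Mathar \cite{BBM1,BBM2} proposed to take one sample on each of $m$ elevations that are equispaced in $\cos\theta$, and to optimize the azimuth and polarization angles. They showed that the elevations alone impose a lower bound on the mutual coherence of the sensing matrix. Their numerical optimization reached this bound on the sphere but not on the rotation group, and they asked for a deterministic construction of the points.

The coherence is used there to control the conditioning of submatrices. By the Welch bound, it can certify only $O(\sqrt m)$ columns of a matrix with $m$ rows and at least $2m$ columns. In this work, we pose the same two questions for the condition number itself, and for sets of columns whose size is proportional to $m$. Which limit do the elevations impose? Can explicit angles reach it? We answer both questions, on both manifolds, for supports that have a fixed shape in the space of degrees and orders. On the sphere the answer is a spiral whose azimuth advances by one of two steps, about $110.87^\circ$ and $199.78^\circ$, in a quasiperiodic order.

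The reason is as follows. Near a given elevation, a Wigner expansion looks like a band-limited function on $\R^d$, with a spectrum that depends on the elevation. The pattern must therefore be good locally for every spectrum of a given volume. Simple quasicrystals have this property \cite{MM}. The Euler angles, however, distort a pattern without bound near the poles. We build the angles from an algebraic lattice that stays in a compact family under all these distortions. A multiplier argument then handles the poles themselves.

\subsection{Related Works}

The classical sampling theorems use about $4N$ \cite{DH} or $2N$ \cite{MW} points on the sphere and about $3N$ points on the rotation group \cite{MBLPW}, where $N$ is the number of coefficients. The ring schemes of \cite{KKM,Khalid} use exactly $N$ points on the sphere, but they are not uniformly stable. In fact, Huang \cite{Huang} showed, through local Paley--Wiener limits, that a bounded condition number on the sphere keeps $m/N$ away from $1$. A factor $1+\eps$ is thus the best one can hope for.

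Marzo \cite{Marzo} carried the necessary density condition of Landau \cite{Landau} over to the sphere. Marzo and Ortega-Cerd\`a \cite{MOC} reached the factor $1+\eps$ with Fekete points, which are global maximizers of a determinant and have no known formula. Spectral sparsification \cite{BSS} selects $(1+\eps)N$ weighted points by an algorithm. In both cases the points are fitted to one given space. Random patterns recover all $s$-sparse expansions from $sN^{1/6}$ samples, up to logarithmic factors \cite{BDWZ,BBM1}. We know of no earlier closed-form pattern on $\Sp$ or $\SO$ that is uniformly stable at every oversampling factor above one.

In Euclidean space, sets that sample all compact spectra of a given measure were found by Olevskii and Ulanovskii \cite{OU}. Matei and Meyer \cite{MM} showed that simple quasicrystals are such sets, and \cite{AACM} treats abelian groups. Lemma~\ref{lem:unique} below is a form of the Matei--Meyer theorem. We also use the lattices of Frolov's cubature \cite{Frolov}, Beurling's method of weak limits \cite{Beurling}, Landau's dimension count \cite{Landau}, and the multiplication by reproducing kernels from \cite{MOC}. The factor two for unknown bands is familiar from multiband sampling on the line \cite{ME}.

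\subsection{Summary of Contributions}

\begin{itemize}
\item We attach a profile to every support shape. If the elevations fall below the profile of its interior somewhere, the sensing matrix is exponentially ill-conditioned for large $m$, whatever the other angles and the row weights are (Theorem~\ref{thm:lower}).
\item We give closed-form angles that are stable, for large $m$ and in every $L^q$-norm, for each compact shape whose profile lies strictly below the density of the elevations (Theorem~\ref{thm:main}). On the grid of \cite{BBM2}, this gives the optimal sampling rate for boundedly many degree bands at a bounded ratio $N/m$ (Corollary~\ref{cor:bands}). With adapted elevations, it gives the optimal rate for each fixed compact, Jordan measurable shape (Corollary~\ref{cor:adapt}).
\item On the sphere with equispaced elevations, the new pattern is injective already for $m=N$ (Proposition~\ref{prop:exact}). No fixed azimuth step is uniformly stable at an oversampling factor below $2\sqrt5/\pi$ (Proposition~\ref{prop:step}).
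\end{itemize}
We do not claim that the new patterns attain the coherence bound of \cite{BBM2}, or that they recover arbitrarily scattered sparse supports.

\subsection{Notation}

We write $\theta,\phi,\chi$ for elevation, azimuth and polarization, and put $z=\cos\theta$. The fractional part of $x$ is $\{x\}$, and $[m]=\{1,\dots,m\}$. For $\Omega\subset\R^d$, we denote the Lebesgue measure by $|\Omega|$, the interior by $\Omega^\circ$, and the closed $\delta$-neighborhood in the maximum norm by $\Omega^\delta$. Positive constants $c,C$ never depend on $m$.

\section{Definitions and Problem Formulation}

\subsection{Wigner D-functions}

Let $M=\Sp$ with $d=2$, or $M=\SO$ with $d=3$. Unless both cases are displayed, formulas are written for $\SO$. For the sphere, set $n=0$, delete $\chi$, and delete the third coordinate of vectors in $\R^d$. We use the invariant metric
\[
d\theta^2+\sin^2\theta\,d\phi^2+(d\chi+\cos\theta\,d\phi)^2,
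\]
without the last term on the sphere. The volume of $M$ is $(2\pi)^d/\pi$. The norms $\|\cdot\|_q$ refer to the invariant probability measure $\nu$. The normalized Wigner D-functions
\[
\Psi_\iota=\sqrt{2l+1}\,e^{-\ii k\phi}\,\mathrm d_l^{k,n}(\cos\theta)\,e^{-\ii n\chi},\qquad \iota=(l,k,n),\quad |k|,|n|\le l,
\]
form an orthonormal basis \cite{Edmonds}. On the sphere they are the spherical harmonics. They satisfy
\begin{equation}\label{eq:eigen}
-\Delta\Psi_\iota=l(l+1)\Psi_\iota,\qquad \ii\partial_\phi\Psi_\iota=k\Psi_\iota,\qquad \ii\partial_\chi\Psi_\iota=n\Psi_\iota .
\end{equation}

Let $\Pi_L$ be the span of the $\Psi_\iota$ with $l\le L$. Its dimension is at least $L^d$. Along a unit-speed geodesic, or an orbit of the rotations about a fixed axis, an element of $\Pi_L$ is a trigonometric polynomial of degree at most $L$. The generators of these rotations preserve $\Pi_L$ and span the tangent spaces. This gives Bernstein's inequality $\|\nabla^jf\|_q\le C_jL^j\|f\|_q$ for $f\in\Pi_L$ and $1\le q\le\infty$. By homogeneity, the reproducing kernel of $\Pi_L$ at $y$, divided by $\dim\Pi_L$, is a function $K_y\in\Pi_L$ with
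\begin{equation}\label{eq:kernel}
K_y(y)=1,\qquad |K_y(x)|=|K_x(y)|\le1,\qquad \|K_y\|_2^2=1/\dim\Pi_L\le L^{-d}.
\end{equation}

\subsection{Problem Formulation}

An \emph{elevation density} is a continuous function $\rho>0$ on $[-1,1]$ with $\frac12\int_{-1}^1\rho=1$. It defines elevations $z_p=\cos\theta_p$ by
\begin{equation}\label{eq:elev}
\frac12\int_{-1}^{z_p}\rho(z)\,dz=\frac{p-1}{m-1},\qquad p\in[m].
\end{equation}
The choice $\rho=1$ gives the \emph{equispaced grid} $z_p=(2p-m-1)/(m-1)$ of \cite{BBM2}. For sampling points $x_p=(\theta_p,\phi_p,\chi_p)$ we write
\[
\|f\|_{q,m}=\Big(\frac1m\sum_{p=1}^m|f(x_p)|^q\Big)^{1/q},\qquad \|f\|_{\infty,m}=\max_p|f(x_p)|.
\]

Throughout, $\lambda=m^{1/d}$. A \emph{shape} is a bounded Borel set $\Omega\subset\R^d$. Let $V_m(\Omega)$ be the span of the $\Psi_\iota$ with $\iota/\lambda\in\Omega$. Its sensing matrix is
\[
\mathbf A_\Omega=m^{-1/2}\big[\Psi_\iota(x_p)\big]_{p\in[m],\ \iota/\lambda\in\Omega}.
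\]
We write $\mathbf A$ for the matrix of all $N=\dim\Pi_{B-1}$ functions of degree less than $B$. The condition number $\kappa(\mathbf A)$ is the ratio of the largest to the smallest value of $\|\mathbf A\mathbf g\|_2$ over unit vectors $\mathbf g$. It is infinite if the columns are dependent. The problem is to decide for which $\rho$ and $\Omega$ the angles $\phi_p,\chi_p$ can be chosen so that $\kappa(\mathbf A_\Omega)$ stays bounded as $m\to\infty$, and to find such angles.

The answer involves the \emph{profile} of $\Omega$, defined for $-1\le z\le1$ by
\begin{equation}\label{eq:profile}
\Lambda_\Omega(z)=\frac1\pi\,\big|\{\xi\in\R^d: v_z(\xi)\in\Omega\}\big|,\qquad
v_z(\xi)=\big(|\xi|,\ \sqrt{1-z^2}\,\xi_2+z\xi_3,\ \xi_3\big).
\end{equation}
The scaled indices lie in the closure of the cone $\mathcal C=\{v\in\R^d:|v_2|,|v_3|<v_1\}$.

\subsection{Products of Wigner D-functions}

By the selection rules for the Wigner 3j symbols \cite{Edmonds}, $\Psi_{l,k,n}\Psi_{l',k',n'}$ is a linear combination of the $\Psi_{\hat l,k+k',n+n'}$ with $|l-l'|\le\hat l\le l+l'$. Consequently,
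\begin{equation}\label{eq:product}
f\in V_m(\Omega),\quad \psi\in\Pi_{\delta\lambda}\quad\Longrightarrow\quad \psi f\in V_m(\Omega^\delta).
\end{equation}
For fixed orders, multiplication by $z\in\Pi_1$ is the three-term recurrence
\begin{equation}\label{eq:rec}
z\Psi_l=\alpha_{l+1}\Psi_{l+1}+\frac{kn}{l(l+1)}\Psi_l+\alpha_l\Psi_{l-1},\qquad
\alpha_l=\frac{\sqrt{(l^2-k^2)(l^2-n^2)}}{l\sqrt{4l^2-1}}\qquad(l\ge1).
\end{equation}

\section{Main Results}

The first theorem is the limit that the elevations impose.

\begin{theorem}\label{thm:lower}
Let the elevations be given by \eqref{eq:elev}, and let $\Omega$ be a shape with $\Lambda_{\Omega^\circ}(z_0)>\rho(z_0)$ for some $z_0\in[-1,1]$. There are $c>0$ and $m_0$, depending only on $M$, $\rho$ and $\Omega$, such that
\[
\kappa(\mathbf W\mathbf A_\Omega)\ge\exp\big(c\,m^{1/d}\big)
\]
for all $m\ge m_0$, all angles $\phi_p,\chi_p$ and all diagonal matrices $\mathbf W$.
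\end{theorem}

We now define the angles. On the sphere, put $\omega_j=2\cos(2\pi j/7)$ and
\begin{equation}\label{eq:patS}
\phi_p=2\pi\big\{p\,\omega_1^2-\lfloor p(\omega_1+\omega_2)\rfloor\,\omega_1\big\}.
\end{equation}
On the rotation group, let $\varsigma_p=1$ if $z_p\ge0$ and $\varsigma_p=-1$ otherwise, and put
\begin{equation}\label{eq:patG}
\phi_p=2\pi\{\sqrt2\,p\},\qquad
\chi_p=\Big(\sqrt{2+\sqrt2}-\varsigma_p\Big)\phi_p-2\pi\sqrt2\,\Big\lfloor p\sqrt{2-\sqrt2}\Big\rfloor\pmod{2\pi}.
\end{equation}

\begin{theorem}\label{thm:main}
Let the elevations be given by \eqref{eq:elev} and the other angles by \eqref{eq:patS} or \eqref{eq:patG}. Let $\Omega$ be a compact shape with $\Lambda_\Omega(z)<\rho(z)$ for all $z\in[-1,1]$. There are $C$ and $m_0$, depending only on $M$, $\rho$ and $\Omega$, such that
\begin{equation}\label{eq:MZ}
C^{-1}\|f\|_q\le\|f\|_{q,m}\le C\|f\|_q
\end{equation}
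for all $m\ge m_0$, $f\in V_m(\Omega)$ and $1\le q\le\infty$. In particular, $\kappa(\mathbf A_\Omega)\le C^2$.
\end{theorem}

\begin{remark}
Suppose that $\Omega$ is compact and $\Lambda_{\Omega^\circ}=\Lambda_\Omega$, as in all examples of Section~\ref{sec:ex}. The two theorems then leave only the borderline case $\max(\Lambda_\Omega/\rho)=1$. Outside this case, if any angles and weights give a bounded condition number, then so do \eqref{eq:patS} and \eqref{eq:patG}, without weights and without knowledge of $\Omega$.
\end{remark}

A shape that restricts only the degree has a constant profile, so the equispaced grid loses nothing for it. Let $\mathcal M(B,J,s)$ be the set of functions whose degrees lie in some union $E\subset\{0,\dots,B-1\}$ of at most $J$ intervals, with total dimension $\sum_{l\in E}(2l+1)^{d-1}\le s$.

\begin{corollary}\label{cor:bands}
Take the equispaced grid with the angles \eqref{eq:patS} or \eqref{eq:patG}. Given $\eps>0$ and $J,R\ge1$, there are $C$ and $m_0$ such that the following statements hold whenever $m\ge m_0$ and $N\le Rm$.
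\begin{enumerate}
\item[(a)] If $m\ge(1+\eps)s$, then \eqref{eq:MZ} holds for all $f\in\mathcal M(B,J,s)$. In particular, $m\ge(1+\eps)N$ implies $\kappa(\mathbf A)\le C^2$.
\item[(b)] Let $m\ge(2+\eps)s$ and $f\in\mathcal M(B,J,s)$. If $f^\#$ is a least-squares fit in $\mathcal M(B,J,s)$ to the noisy samples $f(x_p)+e_p$, then $\|f-f^\#\|_2\le C\big(\frac1m\sum_p|e_p|^2\big)^{1/2}$.
\end{enumerate}
\end{corollary}

The factors $1$ and $2$ cannot be lowered. Indeed, a space of dimension greater than $m$ contains a nonzero function that vanishes at all samples. In case (b), this applies to the sum of two spaces with disjoint sets of degrees. For other shapes, the dimension count is reached by changing only the elevations.

\begin{corollary}\label{cor:adapt}
For every compact shape with $|\Omega\cap\mathcal C|<1$, there is an elevation density to which Theorem~\ref{thm:main} applies. If $\Omega$ is Jordan measurable, then $\mathbf A_\Omega$ has $(|\Omega\cap\mathcal C|+o(1))\,m$ columns.
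\end{corollary}

The last two results concern the sphere with the equispaced grid. The first shows that oversampling is needed only for stability. The second shows that the two steps in \eqref{eq:patS} cannot be replaced by one.

\begin{proposition}\label{prop:exact}
With the azimuths \eqref{eq:patS}, the matrix $\mathbf A$ has rank $N$ for all $B\ge2$ and $m\ge N=B^2$.
\end{proposition}

\begin{proposition}\label{prop:step}
Fix $\alpha\in\R$ and let $\phi_p=2\pi\alpha p$. If $B\to\infty$ and $\limsup m/N<2\sqrt5/\pi=1.423\ldots$, then $\kappa(\mathbf A)\to\infty$.
\end{proposition}

The next two sections state the lemmas behind these results. The theorems and corollaries are proved in Section~\ref{sec:pfmain}, and everything else in Section~\ref{sec:pflem}.

\section{The Profile of a Shape}\label{sec:profile}

The profile describes how the dimension of $V_m(\Omega)$ is distributed over the elevations. For $v\in\mathcal C$ and a continuous function $h$ on $[-1,1]$, put
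\[
a=\frac{v_2v_3}{v_1^2},\qquad b=\frac{\sqrt{(v_1^2-v_2^2)(v_1^2-v_3^2)}}{v_1^2},\qquad
\bar h(v)=\frac1\pi\int_0^\pi h(a+b\cos t)\,dt,
\]
with $v_3=0$ on the sphere.

\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item[(a)] For every shape, $\frac12\int_{-1}^1h\,\Lambda_\Omega\,dz=\int_{\Omega\cap\mathcal C}\bar h(v)\,dv$.
\item[(b)] If $m\to\infty$ and $\iota/\lambda\to v\in\mathcal C$, then $\int h(z)|\Psi_\iota|^2\,d\nu\to\bar h(v)$.
\item[(c)] The profile of an open shape is lower semicontinuous, and that of a compact shape is upper semicontinuous. If $\Omega$ is compact and $\Lambda_\Omega<\rho$ on $[-1,1]$, then $\Lambda_{\Omega^\delta}<\rho$ on $[-1,1]$ for some $\delta>0$.
\end{enumerate}
\end{lemma}

Part (b) is the usual arcsine law for slowly varying recurrences, as in \cite{KVA}.

\section{Local Structure of the Sampling Patterns}\label{sec:local}

Both patterns come from one construction. On the sphere, $\omega_1,\omega_2,\omega_3$ are the roots of the irreducible polynomial $Z(t)=t^3+t^2-2t-1$. On the rotation group we take the irreducible polynomial $Z(t)=t^4-4t^2+2$, with roots
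\[
\omega_1=-\omega_2=\sqrt{2+\sqrt2},\qquad \omega_3=-\omega_4=\sqrt{2-\sqrt2}.
\]
Let $\mathcal P$ be the set of polynomials $P=pt^d+a_{d-1}t^{d-1}+\dots+a_0$ with integer coefficients, and let
\[
\mathcal L=\{(P(\omega_1),\dots,P(\omega_{d+1})):P\in\mathcal P\}.
\]
The divided differences $c_j(P)=P[\omega_1,\dots,\omega_j]$, $j\in[d+1]$, are obtained from the values $P(\omega_j)$ by an invertible lower triangular matrix $\mathbf T$. We have $c_{d+1}=p$ and $c_d=p(\omega_1+\dots+\omega_d)+a_{d-1}$. On $\SO$ we also have $c_2=p\omega_1^2+a_1$ and $c_1=\omega_1c_2+a_2\omega_1^2+a_0$.

Given $p$, the conditions $0\le c_j<1$ for $2\le j\le d$ determine a polynomial $P_p$ up to its constant term. Formulas \eqref{eq:patS} and \eqref{eq:patG} say that, with congruences modulo $2\pi$,
\begin{equation}\label{eq:newton}
\Sp:\quad \phi_p\equiv2\pi c_1(P_p);\qquad\quad
\SO:\quad \chi_p+\varsigma_p\phi_p\equiv2\pi c_1(P_p),\quad \phi_p=2\pi c_2(P_p).
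\end{equation}

\begin{lemma}\label{lem:lattice}
The lattice $\mathbf T\mathcal L$ has covolume $1$. The product of the coordinates of a nonzero vector has modulus at least $1$ on $\mathcal L$, and at least some $c>0$ on the dual lattice $\mathcal L^*$.
\end{lemma}

This product is unchanged by diagonal matrices of determinant $1$. Near an elevation with $\sin\theta\approx\beta$, the natural rescaling of the $c_j$ is such a matrix, namely
\begin{equation}\label{eq:G}
\mathbf G_\beta=\diag\Big(\lambda\beta,\,1,\,\frac1{\lambda\beta}\Big)\ \text{ on }\Sp,\qquad
\mathbf G_\beta=\diag\Big(\lambda,\,\lambda\beta,\,1,\,\frac1{\lambda^2\beta}\Big)\ \text{ on }\SO.
\end{equation}
A first consequence is that the points do not cluster.

\begin{lemma}\label{lem:count}
For the patterns of Theorem~\ref{thm:main}, every ball of radius $1/\lambda$ contains $x_p$ for at most $C$ values of $p$, where $C$ depends only on $M$ and $\rho$.
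\end{lemma}

Next, we magnify $M$ around a point $y=(\theta_*,\phi_*,\chi_*)$, which may depend on $m$, by the chart
\begin{equation}\label{eq:chart}
\Phi_m(u)=\Big(\theta_*+\frac{u_1}\lambda,\ \ \phi_*+\frac{u_2}{\lambda\sin\theta_*},\ \ \chi_*+\frac{u_3-u_2\cot\theta_*}\lambda\Big).
\end{equation}
In this chart, $\lambda^2$ times the metric equals
\[
du_1^2+\frac{\sin^2\theta}{\sin^2\theta_*}\,du_2^2+\Big(du_3+\frac{\cos\theta-\cos\theta_*}{\sin\theta_*}\,du_2\Big)^2 .
\]
Suppose that $\lambda\sin\theta_*\to\infty$. Then, on each fixed ball, $\Phi_m$ is eventually injective and this metric converges to the Euclidean one with all derivatives. Moreover,
\begin{equation}\label{eq:fields}
\lambda^{-1}\partial_\phi=\sin\theta_*\,\partial_{u_2}+\cos\theta_*\,\partial_{u_3},\qquad \lambda^{-1}\partial_\chi=\partial_{u_3}.
\end{equation}

The patterns are irregular at the poles, and \eqref{eq:patG} also has seams at $z=0$ and $\phi=0$. All these places lie in the zero set of the $1$-Lipschitz function
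\[
w=\min(|w_1|,|w_2|),\qquad w_1=\sin\theta\sin\phi,\quad w_2=\cos\theta .
\]
A \emph{simple quasicrystal of density $D$} is a set
\[
\Gamma=\{u\in\R^d:(u,t)\in\mathcal N+\gamma\text{ for some }0<t<1\}.
\]
Here $\gamma\in\R^{d+1}$, the lattice $\mathcal N\subset\R^d\times\R$ has covolume $1/D$, and no nonzero vector of $\mathcal N$ or $\mathcal N^*$ has last coordinate zero.

\begin{lemma}\label{lem:limit}
Consider the patterns of Theorem~\ref{thm:main} and a sequence $m\to\infty$ with $\lambda w(y)\to\infty$ and $\cos\theta_*\to z$. There are a subsequence and a simple quasicrystal $\Gamma$ of density $\pi\rho(z)/(2\pi)^d$ with the following property. Every $u\in\Gamma$ is a limit of points $u^{(m)}$ for which $\Phi_m(u^{(m)})$ is a sampling point.
\end{lemma}

The last lemma is due to Matei and Meyer \cite{MM}. We include its proof in the form that we need.

\begin{lemma}\label{lem:unique}
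Let $U\in L^2(\R^d)$ be continuous, with Fourier transform supported in a compact set of measure less than $(2\pi)^dD$. If $U$ vanishes on a simple quasicrystal of density $D$, then $U=0$.
\end{lemma}

Here and below, $\widehat U(\xi)=\int U(u)e^{\ii\xi\cdot u}\,du$.

\section{Examples}\label{sec:ex}

We evaluate \eqref{eq:profile} for three supports with $l\le B$, as $B\to\infty$ with $m/N$ fixed. The values are exact to leading order and involve no simulation.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Support & Number of unknowns & Threshold for $m$ when $\rho=1$\\ \hline
$l\ge\beta B$ on $\Sp$ or $\SO$, \ $0\le\beta<1$ & $(1-\beta^d)N$ & $(1-\beta^d)N$\\
$|k|\le\beta B$ on $\Sp$, \ $0<\beta<1$ & $\beta(2-\beta)N$ & $N$\\
$|k|\ge l\cos\beta$ on $\Sp$, \ $0<\beta<\pi/2$ & $(1-\cos\beta)N$ & $(2\beta/\pi)N$\\ \hline
\end{tabular}
\end{center}
In the first row, the set in \eqref{eq:profile} is the same shell at every elevation. In the second row, it is the full disc wherever $\sin\theta\le\beta$. In the third row, it is a pair of sectors, which are widest at the equator.

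The second row is the model for a nearly axisymmetric antenna. On the equispaced grid, discarding the high orders saves no samples to leading order, however the azimuths are optimized. By Corollary~\ref{cor:adapt}, the whole saving is recovered, up to a factor $1+\eps$, by moving elevations toward the poles and keeping the azimuths \eqref{eq:patS}.

\section{Conclusions and Future Works}

For supports of a fixed shape, and apart from borderline cases, stable recovery on a regular grid is decided by comparing the profile with the density of the elevations. Whenever recovery is possible, one closed-form choice of the remaining angles achieves it, on the sphere and on the rotation group. The proof gives no value for $C$ or $m_0$ in Theorem~\ref{thm:main}. Effective constants would show at which bandwidths the patterns are useful in practice, and how fast the number of bands may grow with $m$. It would also be useful to replace the search over bands in Corollary~\ref{cor:bands}(b) by a convex program.

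\section{Proofs of Main Theorems}\label{sec:pfmain}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:profile}(c), there is $r\in(0,1)$ such that $\Lambda_{\Omega^\circ}>\rho$ on $I=[-1,1]\cap[z_0-r,z_0+r]$. Let $O_\delta$ be the open set of points whose distance from the complement of $\Omega^\circ$, in the maximum norm, exceeds $\delta$. By monotone convergence, we can choose $\delta>0$, a continuous function $h$ on $[-1,1]$ with $0\le h\le\mathbf 1_I$, and $r'\in(r,1)$ such that
\[
4\eta:=\frac12\int_{-1}^1h\,\Lambda_{O_\delta}\,dz-\frac12\int_{I'}\rho\,dz>0,\qquad I'=[-1,1]\cap[z_0-r',z_0+r'].
\]

Consider the Hermitian form $\int h(z)|f|^2d\nu$ on $V_m(O_\delta)$. Its eigenvalues lie in $[0,1]$, and its trace is the sum of $\int h|\Psi_\iota|^2d\nu$ over $\iota/\lambda\in O_\delta$. The trace divided by $m$ is the integral of a step function on cubes of side $1/\lambda$. By Lemma~\ref{lem:profile}(b), this step function tends to $\bar h$ on $O_\delta\cap\mathcal C$. Fatou's lemma and Lemma~\ref{lem:profile}(a) show that the trace is at least $m(\frac12\int_{I'}\rho+3\eta)$ for large $m$.

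The dimension of $V_m(O_\delta)$ is at most $C_1m$. The eigenvalues below $\eta/C_1$ therefore contribute at most $\eta m$ to the trace, and the number of the other eigenvalues is at least $m(\frac12\int_{I'}\rho+2\eta)$. On the other hand, at most $\frac m2\int_{I'}\rho+1$ samples have $z_p\in I'$. Hence, for large $m$ and any angles, there is $f\in V_m(O_\delta)$ with
\[
\|f\|_2=1,\qquad \int_{z\in I}|f|^2\,d\nu\ge\eta/C_1,\qquad f(x_p)=0\ \text{ whenever }z_p\in I'.
\]
Put $j=\lfloor\delta\lambda/2\rfloor$ and
\[
\psi(z)=\Big(\frac{4-(z-z_0)^2}{4-r^2}\Big)^j,\qquad \vartheta=\frac{4-r'^2}{4-r^2}<1 .
\]
Then $\psi\ge1$ on $I$, and $0\le\psi\le\vartheta^j$ on $[-1,1]\setminus I'$. By \eqref{eq:product}, $\psi f\in V_m(\Omega)$. We have $\|\psi f\|_2^2\ge\eta/C_1$, while $|\psi f(x_p)|\le\vartheta^j|f(x_p)|$ for every $p$. Comparing the weighted samples of $\psi f$ and $f$ gives $\kappa(\mathbf W\mathbf A_\Omega)\ge(\eta/C_1)^{1/2}\vartheta^{-j}$.
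\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a compact shape \emph{admissible} if its profile is less than $\rho$ on $[-1,1]$. By Lemma~\ref{lem:profile}(c), if $\Omega$ is admissible, then so is $\Omega^{2\delta}$ for some $\delta\in(0,1)$. Each of the following steps is proved for all admissible shapes. We pass to subsequences without changing the notation.

\medskip\noindent\emph{Step 1: maxima away from the poles and seams.} We claim that there is $R$ with the following property. If $m\ge R$ and $f\in V_m(\Omega)$ attains its maximum modulus at a point $y$ with $\lambda w(y)\ge R$, then $\|f\|_\infty\le R\|f\|_{\infty,m}$.

Otherwise, there is a sequence $m\to\infty$ with $f_m\in V_m(\Omega)$ and points $y$ such that
\[
\|f_m\|_\infty=|f_m(y)|=1,\qquad \lambda w(y)\to\infty,\qquad \|f_m\|_{\infty,m}\to0,\qquad \cos\theta_*\to z .
\]
In particular, $\lambda\sin\theta_*\to\infty$. Take $K_y\in\Pi_{\delta\lambda}$ from \eqref{eq:kernel}. Then $f_mK_y\in V_m(\Omega^\delta)$ and $m\|f_mK_y\|_2^2\le\delta^{-d}$. Let
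\[
\mathcal D=(-\lambda^{-2}\Delta,\ \ii\lambda^{-1}\partial_\phi,\ \ii\lambda^{-1}\partial_\chi),\qquad
\mathcal K=\{(v_1^2,v_2,v_3):v\in\Omega^\delta,\ v_1\ge0\}.
\]
By \eqref{eq:eigen}, every fixed polynomial $Q$ in $d$ variables satisfies
\begin{equation}\label{eq:Q}
m\,\|Q(\mathcal D)(f_mK_y)\|_2^2\le\delta^{-d}\max_{\mathcal K}|Q|^2+o(1).
\end{equation}

Put $U_m=(f_mK_y)\circ\Phi_m$. In the chart, $m\nu$ converges to a fixed multiple of Lebesgue measure, and $\lambda^{-2}\Delta$ is the Laplacian of a metric that converges smoothly to the Euclidean one. Take for $Q$ the powers of the first variable. Interior elliptic estimates then bound $U_m$ in every Sobolev norm on every ball. Hence $U_m\to U$ locally uniformly with all derivatives, and $|U(0)|=1$. By \eqref{eq:fields}, \eqref{eq:Q}, Fatou's lemma and Plancherel's theorem, $U\in L^2(\R^d)$ and
\begin{equation}\label{eq:Qlim}
\int|Q(\sigma(\xi))|^2\,|\widehat U(\xi)|^2\,d\xi\le C\max_{\mathcal K}|Q|^2 .
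\end{equation}
Here $\sigma(\xi)$ is $v_z(\xi)$ with its first coordinate squared, and $C$ does not depend on $Q$.

Suppose that $v_z(\xi_0)\notin\Omega^\delta$, so that $\sigma(\xi_0)\notin\mathcal K$. For small $\eta>0$, the polynomial $Q(x)=1-\eta|x-\sigma(\xi_0)|^2$ has $\max_{\mathcal K}|Q|<1=Q(\sigma(\xi_0))$. Applying \eqref{eq:Qlim} to high powers of $Q$ shows that $\widehat U=0$ near $\xi_0$. Thus $\widehat U$ is supported in the compact set $v_z^{-1}(\Omega^\delta)$, whose measure is $\pi\Lambda_{\Omega^\delta}(z)<\pi\rho(z)$.

Since $\|f_mK_y\|_{\infty,m}\to0$, the function $U$ vanishes on the quasicrystal of Lemma~\ref{lem:limit}. Lemma~\ref{lem:unique} gives $U=0$, which contradicts $|U(0)|=1$.

\medskip\noindent\emph{Step 2: arbitrary maxima.} We claim that $\|f\|_\infty\le C\|f\|_{\infty,m}$ on $V_m(\Omega)$ for large $m$. Otherwise, there is a sequence $m\to\infty$ with $\|f_m\|_\infty=|f_m(y_m)|=1$ and $\|f_m\|_{\infty,m}\to0$. Let $R$ be the constant of Step 1 for $\Omega^\delta$. We will multiply $f_m$ by a function that moves the maximum into the region $\lambda w\ge R$.

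We may assume that $y_m\to y_\infty$ and $\lambda w_i(y_m)\to b_i\in[-\infty,\infty]$ for $i=1,2$. If $b_i$ is finite, then $w_i(y_\infty)=0$, and $dw_i\ne0$ at $y_\infty$ because $|\nabla w_i|^2=1-w_i^2$. Choose a unit tangent vector $e$ at $y_\infty$ with $dw_i(e)\ne0$ for these $i$. Let $\gamma_m$ be unit-speed geodesics with $\gamma_m(0)=y_m$ and $\gamma_m'(0)\to e$. For fixed $t$, we have $\lambda w_i(\gamma_m(t/\lambda))\to b_i+t\,dw_i(e)$. Hence there is $c>0$ such that, for every sufficiently large fixed $t$,
\begin{equation}\label{eq:escape}
\liminf_m\ \lambda w(\gamma_m(t/\lambda))>2ct .
\end{equation}

The functions $t\mapsto f_m(\gamma_m(t/\lambda))$ are bounded by $1$, and their frequencies lie in a fixed interval. A subsequence converges locally uniformly to an entire function $F$ of exponential type, with $|F|\le1$ on $\R$ and $|F(0)|=1$. A nonzero entire function of exponential type that is bounded on $\R$ satisfies $\int_\R\log|F(t)|\,(1+t^2)^{-1}dt>-\infty$ \cite{Koosis}. So $F$ cannot decay exponentially as $t\to+\infty$. We can therefore fix $t$ such that \eqref{eq:escape} holds, $ct\ge R$, and $|F(t)|>3e^{-c\delta t}$.

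Put $y_m'=\gamma_m(t/\lambda)$, $r=ct/\lambda$ and $j=\lfloor\delta\lambda\rfloor$. With the Chebyshev polynomial $T_{2j}$, define
\[
\psi(x)=T_{2j}\Big(\frac{\cos(\dist(x,y_m')/2)}{\cos(r/2)}\Big)\Big/\,T_{2j}\Big(\frac1{\cos(r/2)}\Big).
\]
This is a polynomial of degree $j$ in $\cos\dist(x,y_m')$, which belongs to $\Pi_1$ on both manifolds. Thus $\psi\in\Pi_{\delta\lambda}$, $\psi(y_m')=1$ and $|\psi|\le1$. Since $1/\cos(r/2)\ge\cosh(r/2)$, the denominator is at least $\cosh(jr)$. Outside the ball of radius $r$ about $y_m'$ we therefore have
\[
|\psi f_m|\le2e^{-jr}=(2+o(1))e^{-c\delta t},
\]
whereas $|\psi f_m(y_m')|\to|F(t)|$. For large $m$, the function $\psi f_m\in V_m(\Omega^\delta)$ thus attains its maximum modulus in this ball. There $\lambda w\ge ct\ge R$, by \eqref{eq:escape}. Step 1 gives $3e^{-c\delta t}\le R\|f_m\|_{\infty,m}\to0$, a contradiction.

\medskip\noindent\emph{Step 3: the lower bound for $q<\infty$.} Let $f\in V_m(\Omega)$ and $y\in M$. Apply Step 2 for $\Omega^{2\delta}$ to $fK_y^2$, where $K_y\in\Pi_{\delta\lambda}$. Since $|K_y|\le1$,
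\[
|f(y)|^q\le C^q\sum_{p=1}^m|f(x_p)|^q\,|K_y(x_p)|^2 .
\]
Integrating over $y$ and using \eqref{eq:kernel}, we obtain $\|f\|_q^q\le C^q\delta^{-d}\|f\|_{q,m}^q$.

\medskip\noindent\emph{Step 4: the upper bound.} The case $q=\infty$ is trivial. By the Sobolev inequality at scale $1/\lambda$, the value $|f(x_p)|$ is at most $C$ times the mean of $\sum_{j\le d}\lambda^{-j}|\nabla^jf|$ over the ball of radius $1/\lambda$ about $x_p$. By Lemma~\ref{lem:count}, these balls have bounded overlap. H\"older's inequality then gives, for every smooth $f$ and with $C$ independent of $q$,
\begin{equation}\label{eq:sob}
\|f\|_{q,m}\le C\sum_{j=0}^d\lambda^{-j}\|\nabla^jf\|_q .
\end{equation}
Since $V_m(\Omega)\subset\Pi_{C\lambda}$, Bernstein's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bands}]
For a compact set $H\subset[0,\infty)$, the shape $\{v\in\overline{\mathcal C}:v_1\in H\}$ has the constant profile $\int_H(2t)^{d-1}dt$. Given the set of degrees $E$ and $\eta\in(0,1)$, let $H$ be the union of the intervals $[j\eta,(j+1)\eta]$, $j=0,1,\dots$, that meet $E/\lambda$. We have $B^d\le N\le R\lambda^d$, and $E$ has at most $J$ intervals. Hence
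\[
\int_H(2t)^{d-1}dt\le\frac sm+C_{J,R}\Big(\eta+\frac1\lambda\Big).
\]
Fix $\eta$ so small that this is less than $1$ for all large $m\ge(1+\eps)s$. Only finitely many sets $H$ occur, so Theorem~\ref{thm:main} gives (a) with uniform constants. In (b), $f-f^\#\in\mathcal M(B,2J,2s)$ and $\|f-f^\#\|_{2,m}\le2(\frac1m\sum_p|e_p|^2)^{1/2}$, so (a) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
By Lemma~\ref{lem:profile}, the bounded function $\Lambda_\Omega$ is upper semicontinuous and has mean $|\Omega\cap\mathcal C|<1$ on $[-1,1]$. It is a decreasing limit of continuous functions, and one of these has mean less than $1$. Adding a positive constant to that function gives $\rho$. The number of columns follows by counting integer points.
\end{proof}

\section{Proofs of Lemmas and Propositions}\label{sec:pflem}

\subsection{Proof of the Lemma in Section~\ref{sec:profile}}

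\begin{proof}[Proof of Lemma~\ref{lem:profile}]
(a) Let $|z|<1$. The Jacobian of $\xi\mapsto v=v_z(\xi)$ is $\xi_1\sqrt{1-z^2}/|\xi|$. Its square equals
\[
\frac{v_1^2(1-z^2)-v_2^2-v_3^2+2zv_2v_3}{v_1^2}=b^2-(z-a)^2 .
\]
The map is two-to-one from $\{\xi_1\ne0\}$ onto $\{v\in\mathcal C:|z-a|<b\}$. Hence
\[
\frac12\Lambda_\Omega(z)=\int_{\Omega\cap\mathcal C}\frac{\mathbf 1_{|z-a|<b}}{\pi\sqrt{b^2-(z-a)^2}}\,dv .
\]
By the Cauchy--Schwarz inequality, $|a|+b\le1$. Fubini's theorem now gives (a).

(b) For $h=z^j$, the integral is a diagonal entry of the $j$-th power of the tridiagonal matrix in \eqref{eq:rec}. We have $l-\max(|k|,|n|)\to\infty$. Within distance $j$ of position $l$, the diagonal entries of that matrix tend to $a$ and the off-diagonal entries tend to $b/2$. The limit is therefore the constant Fourier coefficient of $(a+b\cos t)^j$, which is $\bar h(v)$. The general case follows by uniform approximation.

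(c) For an open shape, the indicator of $v_z(\xi)\in\Omega$ is lower semicontinuous in $z$, and Fatou's lemma applies. For a compact shape, the indicator of $v_z(\xi)\in\Omega^\delta$ is upper semicontinuous in $(z,\delta)\in[-1,1]\times[0,1]$, and it vanishes for $\xi$ outside a fixed ball. By the reverse Fatou lemma, $\Lambda_{\Omega^\delta}(z)$ is upper semicontinuous in $(z,\delta)$. The set where it is less than $\rho(z)$ is thus open. If this set contains $[-1,1]\times\{0\}$, it contains a strip.
\end{proof}

\subsection{Proofs of Lemmas in Section~\ref{sec:local}}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
The map from the coefficients of $P$ to $(c_j(P))_j$ is triangular with unit diagonal, which gives the covolume. Since $Z$ is monic and irreducible of degree $d+1$, the product $\prod_jP(\omega_j)$ is a nonzero integer for nonzero $P\in\mathcal P$. By Lagrange interpolation, $\sum_jP(\omega_j)Q(\omega_j)/Z'(\omega_j)$ is the coefficient of $t^d$ in the remainder of $PQ$ modulo $Z$. For $P=t^i$ and $Q=t^{i'}$ this is an integer, equal to $0$ if $i+i'<d$ and to $1$ if $i+i'=d$. The pairing is thus unimodular, and $\mathcal L^*=\diag(1/Z'(\omega_j))\,\mathcal L$.
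\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We may assume $\lambda\ge4$. Let the center of the ball have elevation $\theta_*$, and put $\beta=\sin\theta_*+1/\lambda$. For two samples in the ball, $|z_p-z_{p'}|\le2\beta/\lambda$, and hence $|p-p'|\le C\lambda^{d-1}\beta$. Moreover, $\phi_p-\phi_{p'}=O(1/(\lambda\beta))$ modulo $2\pi$. This is trivial if $\lambda\sin\theta_*\le2$, and otherwise $\sin\theta\ge\beta/3$ on the ball.

On $\SO$, split the samples in the ball into four classes, according to $\varsigma_p$ and to whether $\phi_p<\pi$. Within a class, the bound on $\phi_p-\phi_{p'}$ holds without reduction modulo $2\pi$. For $\varsigma=\pm1$ we have
\[
d\chi+\varsigma\,d\phi=(d\chi+z\,d\phi)+\frac{\varsigma-z}{\sin\theta}\,\sin\theta\,d\phi ,
\]
so the circle-valued function $\chi+\varsigma\phi$ has bounded gradient on $\{\varsigma z\ge-1/2\}$. Within a class, $\chi_p+\varsigma_p\phi_p$ therefore varies by $O(1/\lambda)$ modulo $2\pi$. On the sphere we use a single class.

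Fix $p'$ in a class and write $\mathbf G_\beta=\diag(g_j)$. By \eqref{eq:newton}, for each $p$ in the class we can choose the constant term of $Q_p=P_p-P_{p'}$ so that $|c_j(Q_p)|\le C/g_j$ for all $j$. The matrix $\mathbf T^{-1}$ is lower triangular, and $1/g_i\le2/g_j$ for $i\le j$. Hence $|Q_p(\omega_j)|\le C/g_j$. Since $\prod_jg_j=1$, the $Q_p$ give distinct points of $\mathcal L$ in an axis-parallel box of bounded volume. By Lemma~\ref{lem:lattice}, an axis-parallel box of volume less than $1$ contains at most one point of $\mathcal L$. Subdividing the box proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Write $\mathbf G=\mathbf G_{\sin\theta_*}=\diag(g_j)$, and take $\phi_*\in(0,2\pi)$. On each fixed ball of the chart, $w_1$ and $w_2$ do not vanish for large $m$. So $\phi$ stays in $(0,2\pi)$, and $\cos\theta$ has a constant sign $\varsigma$. Let $p(\theta)=1+\frac{m-1}2\int_{-1}^{\cos\theta}\rho$. On the chart, define real functions $\tilde c_j(u)$, $j\ne d$, by
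\[
\Sp:\ \ (\tilde c_1,\tilde c_3)=\Big(\frac\phi{2\pi},\,p(\theta)\Big);\qquad
\SO:\ \ (\tilde c_1,\tilde c_2,\tilde c_4)=\Big(\frac{\chi+\varsigma\phi}{2\pi},\,\frac\phi{2\pi},\,p(\theta)\Big).
\]
By \eqref{eq:elev} and \eqref{eq:newton}, $\Phi_m(u)$ is a sampling point whenever some $P\in\mathcal P$ satisfies
\begin{equation}\label{eq:crit}
0<c_d(P)<1\qquad\text{and}\qquad c_j(P)=\tilde c_j(u)\quad(j\ne d).
\end{equation}

Put $F_m(u)=\big(g_j(\tilde c_j(u)-\tilde c_j(0))\big)_{j\ne d}$. By \eqref{eq:G}, \eqref{eq:chart} and the continuity of $\rho$,
\[
F_m(u)=\Big(\frac{u_3+\tau u_2}{2\pi},\ \frac{u_2}{2\pi},\ -\frac{\rho(z)}2\,u_1+o(1)\Big),\qquad
\tau=\frac{\varsigma-\cos\theta_*}{\sin\theta_*}\in[-1,1],
\]
where the first entry is absent on the sphere. Along a subsequence, $F_m$ converges locally uniformly to a linear map $F$ with $|\det F|=\pi\rho(z)/(2\pi)^d$. The last entry of $F_m$ is a continuous monotone function of $u_1$ alone. Hence, if $x^{(m)}\to x$ in $\R^d$, then for large $m$ there are $u^{(m)}\to F^{-1}x$ with $F_m(u^{(m)})=x^{(m)}$.

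The vectors $(g_jc_j(P))_j$ form the lattice $\mathbf G\mathbf T\mathcal L=(\mathbf G\mathbf T\mathbf G^{-1})(\mathbf G\mathcal L)$, of covolume $1$. Since $\det\mathbf G=1$, the product bounds of Lemma~\ref{lem:lattice} hold for $\mathbf G\mathcal L$ and its dual. In particular, $\mathbf G\mathcal L$ has no nonzero vector of length less than $1$. By Mahler's theorem \cite{Cassels}, lattices of a fixed covolume with this property form a compact set. So $\mathbf G\mathcal L\to\mathcal L_\infty$ along a subsequence, and the duals converge too. The product bounds pass to the limit. Thus no nonzero vector of $\mathcal L_\infty$ or $\mathcal L_\infty^*$ has a zero coordinate.

The matrix $\mathbf G\mathbf T\mathbf G^{-1}$ is lower triangular with entries $T_{ij}g_i/g_j$. These are bounded, because $g_1\ge\dots\ge g_{d+1}$ for large $m$. Since $g_{d-1}\to\infty$, $g_d=1$ and $g_{d+1}\to0$, the off-diagonal entries in row $d$ and in column $d$ tend to zero. A subsequence converges to an invertible matrix $\mathbf T_\infty$ that does not mix coordinate $d$ with the others. Consequently, $\mathcal N_0=\mathbf T_\infty\mathcal L_\infty$ has covolume $1$, and no nonzero vector of $\mathcal N_0$ or $\mathcal N_0^*$ has $d$-th coordinate zero.

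Finally, translate $\mathbf G\mathbf T\mathcal L$ by $-g_j\tilde c_j(0)$ in each coordinate $j\ne d$. Modulo the lattice these shifts are bounded, so a subsequence of the translates converges to some $\mathcal N_0+\gamma$. Move coordinate $d$ to the last place, and put
\[
\Gamma=\{F^{-1}x:(x,t)\in\mathcal N_0+\gamma,\ 0<t<1\}.
\]
This is a simple quasicrystal of density $|\det F|$. Each such $(x,t)$ is a limit of points $(x^{(m)},t^{(m)})$ of the translates, and $0<t^{(m)}<1$ for large $m$. The corresponding points $u^{(m)}$ satisfy \eqref{eq:crit}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Suppose that $U\ne0$. Multiply $U$ by a nonzero Schwartz function whose Fourier transform has small support. The product is nonzero, since both factors are real analytic. After a modulation, we may therefore assume that $\widehat U$ is smooth, that $\widehat U(0)\ne0$, and that $\widehat U$ is supported in a compact set $S$ with $|S|<(2\pi)^dD$. Let
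\[
\mathcal T=\{\tau\in\R:(\xi,\tau)\in2\pi\mathcal N^*\text{ for some }\xi\in S\}.
\]
Only finitely many vectors of $2\pi\mathcal N^*$ lie in $(S-S)\times[-1,1]$, and the nonzero ones have $\tau\ne0$. Hence $\mathcal T$ is uniformly discrete, and each of its points comes from exactly one lattice vector. Also $0\in\mathcal T$.

We next bound the density of $\mathcal T$. Take a continuous $G\ge\mathbf 1_S$ with compact support and $\int G<(2\pi)^dD$. Take a continuous $g\ge0$ supported in $[-1,1]$ with $\int g=1$. The function $H(\xi',t)=\sum_{(\xi,\tau)\in2\pi\mathcal N^*}G(\xi-\xi')g(\tau-t)$ is continuous on the torus $\R^{d+1}/2\pi\mathcal N^*$, and
\[
\#(\mathcal T\cap[a,a+L])\le\int_{a-1}^{a+L+1}H(0,t)\,dt .
\]
No nontrivial character of this torus is constant along the $t$-axis, because no nonzero vector of $\mathcal N$ has last coordinate zero. By Weyl's argument, the averages of $H(0,t)$ over long intervals converge, uniformly in $a$, to the mean of $H$. This mean is $\int G/((2\pi)^{d+1}D)$. So the upper uniform density of $\mathcal T$ is less than $1/(2\pi)$.

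We now use the interpolation theorem of Beurling and Kahane \cite{Beurling,OUbook}. It states that if a uniformly discrete set has upper uniform density less than $|I|/(2\pi)$, where $I$ is an interval, then every square-summable sequence on the set is interpolated by the Fourier transform of a function in $L^2(I)$. Apply it to a long enough compact interval $I\subset(0,1)$, and convolve with a narrow smooth bump of integral $1$. We obtain $\psi\in C_c^\infty(0,1)$ with $\widehat\psi(0)=1$ and $\widehat\psi=0$ on $\mathcal T\setminus\{0\}$.

The Schwartz function $U(u)\psi(t)$ vanishes on $\mathcal N+\gamma$. Poisson summation gives
\[
0=\sum_{(\xi,\tau)\in2\pi\mathcal N^*}\widehat U(\xi)\,\widehat\psi(\tau)\,e^{-\ii(\xi,\tau)\cdot\gamma}=\widehat U(0),
\]
a contradiction.
\end{proof}

\subsection{Proofs of Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Gelfond's theorem \cite{Gelfond} states that $e^{\omega\ell}$ and $e^{\omega^2\ell}$ are algebraically independent if $\omega$ is a cubic irrational and $\ell\ne0$ is a logarithm of an algebraic number. With $\ell=\pi\ii$, it follows that $X=e^{-2\pi\ii\omega_1^2}$ and $Y=e^{2\pi\ii\omega_1}$ are algebraically independent. By \eqref{eq:patS}, $e^{-\ii\phi_p}=X^pY^{b_p}$ with integers $b_p$.

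The harmonics of order $k$ span the same space as the functions $e^{-\ii k\phi}(1-z^2)^{|k|/2}z^j$, $0\le j<B-|k|$. In this basis, apply the Laplace expansion to the determinant of the first $N$ rows. It gives a sum, over the partitions of $[N]$ into sets $R_k$ of size $B-|k|$, of the terms
\[
\pm\prod_{|k|<B}\Big(\prod_{p\in R_k}(X^pY^{b_p})^k(1-z_p^2)^{|k|/2}\prod_{\substack{p,p'\in R_k\\ p<p'}}(z_{p'}-z_p)\Big).
\]
A term is nonzero exactly when all rows that belong to poles lie in $R_0$. This is possible because $B\ge2$. Among these partitions, exactly one maximizes the exponent $\sum_kk\sum_{p\in R_k}p$ of $X$. It assigns the other rows to the orders in increasing order, since exchanging an inverted pair raises the exponent. The $z_p$ are rational, so the determinant is a nonzero Laurent polynomial in $X$ and $Y$ with algebraic coefficients. It cannot vanish.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
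Suppose that $\kappa(\mathbf A)\le C_0$ along a subsequence. Then $m\ge N$, so $B$ and $\lambda$ are comparable. Since $\|1\|_{2,m}=1$, inequality \eqref{eq:MZ} holds on $\Pi_{B-1}$ with $q=2$ and $C=C_0$. By Bernstein's inequality, the kernel $K_y\in\Pi_{B-1}$ has modulus at least $1/2$ within distance $c/B$ of $y$. The upper bound for $\|K_y\|_{2,m}$ thus shows that balls of radius $1/\lambda$ contain boundedly many samples. So \eqref{eq:sob} holds, and for every smooth $f$,
\begin{equation}\label{eq:sob2}
\|f\|_{2,m}\le C\|(1-\lambda^{-2}\Delta)f\|_2 .
\end{equation}

By Hurwitz's theorem, there are integers $k,j$ with $k$ arbitrarily large and $k|k\alpha-j|\le1/\sqrt5$. For rational $\alpha$ this is trivial. Choose such pairs with $k\to\infty$ and $k=o(\lambda)$. The function
\[
E=\exp\big(\ii k\phi-2\pi\ii(k\alpha-j)\,p(\theta)\big),\qquad p(\theta)=1+\tfrac{m-1}2(1+\cos\theta),
\]
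equals $1$ at every sample other than the poles. Put $b=(\pi/\sqrt5)^{1/2}$, and take the chart \eqref{eq:chart} at a point with $\lambda\sin\theta_*=k/b\to\infty$. Along a subsequence, $E\circ\Phi_m\to E_0e^{\ii\zeta\cdot u}$ locally with all derivatives, where
\[
|E_0|=1,\qquad \zeta_2=b,\qquad |\zeta_1|=\lim\pi k|k\alpha-j|/b\le b .
\]
Therefore $\mu:=|\zeta/2|^2\le\pi/(2\sqrt5)<\liminf B^2/\lambda^2$.

Fix a nonzero $H\in C_c^\infty(\R^2)$ and a large number $R$. Define $h_m$ on the sphere by $h_m\circ\Phi_m=H(u/R)\,e^{-\ii\zeta\cdot u/2}(E\circ\Phi_m-1)$ on the support of $H(\cdot/R)$, and by zero elsewhere. Then $h_m$ vanishes at all samples. In the chart it converges smoothly to
\[
V=H(u/R)\big(E_0e^{\ii\zeta\cdot u/2}-e^{-\ii\zeta\cdot u/2}\big).
\]
Since $\zeta\ne0$, we have $\|V\|_{L^2}\ge cR$ for large $R$, while $\|(\Delta_u+\mu)V\|_{L^2}\le C$. Hence $\|(\lambda^{-2}\Delta+\mu)h_m\|_2\le CR^{-1}\|h_m\|_2$ for large $m$, with $C$ independent of $R$.

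Write $h_m=f+r$, where $f\in\Pi_{B-1}$ and $r$ has only degrees $l\ge B$. For these degrees, $l(l+1)/\lambda^2-\mu$ is bounded below by a positive constant. It follows that $\|(1-\lambda^{-2}\Delta)r\|_2\le CR^{-1}\|h_m\|_2$. By \eqref{eq:sob2},
\[
\|f\|_{2,m}=\|r\|_{2,m}\le CR^{-1}\|h_m\|_2,\qquad \|f\|_2\ge(1-CR^{-1})\|h_m\|_2 .
\]
For large $R$, this contradicts $\|f\|_2\le C_0\|f\|_{2,m}$.
\end{proof}

\end{document}
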